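# A Short Proof of a Corrected Bound for Approximate Value Iteration with Temporally Extended Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Options allow one backup of value iteration to span many timesteps. The main theorem of Mann, Mannor, and Precup (2015) quantifies the resulting speed-up for Options Fitted Value Iteration (OFVI). We give a short proof of a corrected form of that theorem. The printed inequality cannot be proved, because it is false, already in a deterministic problem with five states. The corrections concern the definition of duration, the concentrability coefficient, and the effect of missing the states where long options are available. Counterexamples show that none of the three can be omitted. Our proof compares OFVI with exact value iteration from the same starting point, which separates the fitting errors from the speed-up. It covers random durations, suboptimal and sparsely available options, and every $L_p$-norm. It also shows that only the initial estimate needs to be pessimistic.

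## 1. Introduction

When a Markov Decision Process (MDP) has too many states for exact dynamic programming, a common remedy is Fitted Value Iteration (FVI; Munos & Szepesvári, 2008). FVI estimates Bellman backups at sampled states and fits a function to them. With primitive actions, the influence of the initial estimate shrinks by the discount factor $\gamma$ at each iteration. An option (Sutton, Precup, & Singh, 1999) that runs for $d$ timesteps is discounted by $\gamma^d$, so planning with options can take fewer iterations.

Theorem 1 of Mann, Mannor, and Precup (2015) turns this observation into a bound on the loss of OFVI. Its message is that a pessimistic planner benefits from long options even if they are slightly suboptimal and are available only in part of the state-space.

### 1.1 Motivation

The published argument uses seven lemmas. It carries fitting errors, long options and pessimism together through an upper and a lower recursion, and splits each recursion according to which iterates are pessimistic.

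These ingredients can be handled apart. Let $V_k$ be the fitted iterates, and let $W_k$ be the exact iterates with the same initial value. The distance from $V_k$ to $W_k$ is controlled by the fitting errors alone. The distance from $W_k$ to the optimum involves no fitting errors, and it can be bounded by exhibiting one good sequence of options. A single chain of inequalities joins the two estimates.

### 1.2 Contributions

- We prove a corrected OFVI bound (Theorem 1) by this comparison. Beyond textbook facts, the only outside result used is Pollard's uniform deviation inequality.
- We remove the hypothesis that the random iterates $V_1,\dots,V_Z$ are pessimistic. A pessimistic $V_0$ gives the speed-up for the whole run.
- We show that the printed theorem is false, and that each of our three corrections is needed. Corollary 1 gives the corrected bound in the printed form.

Section 2 fixes notation. Section 3 states the printed and corrected bounds. Section 4 contains the counterexamples, and Section 5 discusses earlier work. Appendix A contains the whole proof and does not depend on Section 4.

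## 2. Background

Consider an MDP with state-space $X$, a bounded subset of a Euclidean space. Rewards lie in $[-R_{\rm MAX},R_{\rm MAX}]$, the discount factor is $\gamma\in(0,1)$, and $V^*$ is the optimal value function. For $p\ge1$ and a distribution $\nu$ on $X$, write $\|f\|_{p,\nu}=(\int|f|^p\,d\nu)^{1/p}$. The loss of a policy $\sigma$ is $\mathcal L_{p,\nu}(\sigma)=\|V^*-V^\sigma\|_{p,\nu}$. We make the customary measurability assumptions.

Let $\mathcal O$ be a finite set of options, and let $\mathcal O_x\neq\emptyset$ be those available at $x$. Running $o\in\mathcal O_x$ produces a discounted reward $\widetilde R$, a finite duration $\tau\ge1$ and a terminal state $y$. Define the kernels
$$P^o(Y|x)=\Pr[y\in Y],\qquad \widetilde P^o(Y|x)=\mathbb E\big[\gamma^\tau\mathbf 1\{y\in Y\}\big].$$

From now on, a policy $\sigma$ chooses an option $\sigma(x)\in\mathcal O_x$ at each state. Its kernels are $P^\sigma$ and $\widetilde P^\sigma$. The Bellman operators are
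$$(\mathbb T^\sigma V)(x)=\mathbb E\,\widetilde R(x,\sigma(x))+(\widetilde P^\sigma V)(x),\qquad \mathbb TV=\max_\sigma\mathbb T^\sigma V .$$
They are monotone contractions. Their fixed points are $V^\sigma$ and $U:=V^{\Phi^*}$, where $\Phi^*$ is an optimal option policy, and $V^\sigma\le U\le V^*$. A policy $\sigma$ is greedy for $V$ if $\mathbb T^\sigma V=\mathbb TV$.

Suppose we start from $\nu$ and run $r$ options, chosen in turn by $\sigma_1,\dots,\sigma_r$. Let $\nu P_t^{\sigma_1\cdots\sigma_r}(Y)$ be the probability that the last one ends in $Y$ at time exactly $t$. The Markov property gives
$$\nu\widetilde P^{\sigma_1}\cdots\widetilde P^{\sigma_r}=\sum_{t\ge r}\gamma^t\,\nu P_t^{\sigma_1\cdots\sigma_r}.\tag{1}$$

## 3. Options Fitted Value Iteration

OFVI (Mann et al., 2015, Algorithm 1) is given a class $\mathcal F$ of functions bounded by $V_{\rm MAX}\le R_{\rm MAX}/(1-\gamma)$, an initial estimate $V_0\in\mathcal F$, and a distribution $\mu$. Iteration $k$ draws $n$ fresh independent states $x_i\sim\mu$ and simulates each available option $m$ times from each of them. It then computes
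$$\hat V_k(x_i)=\max_{o\in\mathcal O_{x_i}}\frac1m\sum_{l=1}^m\Big(\widetilde R^o_{i,l}+\gamma^{\tau^o_{i,l}}V_{k-1}(y^o_{i,l})\Big),\qquad V_k\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n|f(x_i)-\hat V_k(x_i)|^p.\tag{2}$$
After $K$ iterations it returns a policy $\varphi_K$ that is greedy for $V_K$. The inherent Bellman error is
$$b=\sup_{V\in\mathcal F}\inf_{f\in\mathcal F}\|\mathbb TV-f\|_{p,\mu}.$$

### 3.1 Assumptions and the Printed Bound

Fitting from samples requires a limit on the size of $\mathcal F$. Mann et al. bound its covering number in their Lemma 2. The following condition suffices for us.

**Assumption 1 (Covering).** Let $\mathcal N_n(\xi,\mathcal F)$ be the $\xi$-covering number of $\mathcal F$ in the empirical $L_1$-norm of $n$ independent draws from $\mu$. For every $\xi>0$, $\log\mathbb E\,\mathcal N_n(\xi,\mathcal F)=o(n)$.

**Definition 1.** An option $o$ **lasts at least $d$** from $x$ if
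$$\widetilde P^o(Y|x)\le\gamma^dP^o(Y|x)\quad\text{for all }Y.\tag{3}$$
Let $d_{\min}\ge1$ be the largest number such that every available option lasts at least $d_{\min}$ from every state, and put $\bar\gamma=\gamma^{d_{\min}}$. The set $\omega_{\alpha,d}$ consists of the states $x$ at which some $o\in\mathcal O_x$ lasts at least $d$ and satisfies $\mathbb E\,\widetilde R(x,o)+(\widetilde P^oU)(x)\ge U(x)-\alpha$.

Condition (3) holds whenever $\tau\ge d$ almost surely. It is the property that Mann et al. use in their proof (their equations (34)–(37) and (50)). Their Definitions 4 and 5 ask only that $\mathbb E[\tau\mid y\in Y]\ge d$ for all $Y$. Using (3) instead is our **first correction**.

The other two assumptions are theirs.

**Assumption 2 ($A2(\nu,\mu)$).** Let $\hat c_t(r)$ be the least constant such that $\nu P_t^{\sigma_1\cdots\sigma_r}\le\hat c_t(r)\mu$ for all policies $\sigma_1,\dots,\sigma_r$. Then
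$$\mathbb C=(1-\gamma)^2\sum_{t\ge1}t\gamma^{t-1}\max_{1\le r\le t}\hat c_t(r)<\infty .$$

**Assumption 3 ($A3(\alpha,d,\psi,\nu,j)$).** For every distribution $\rho=\nu P^{\sigma_1}\cdots P^{\sigma_r}$ with $r\ge0$, there are an integer $0\le i\le j$ and a "bridge" policy $\hat\varphi$ such that $V^{\hat\varphi}\ge U-\alpha$ and
$$\big(\rho(P^{\hat\varphi})^i\big)(\omega_{\alpha,d})\ge1-\psi.$$

Call $V$ *pessimistic* if $V\le U$. Theorem 1 of Mann et al. supposes that $V_0,\dots,V_Z$ are pessimistic for some $Z\le K$. It asserts that, for suitable $n$ and $m$, with probability at least $1-\delta$,
$$\begin{aligned}\mathcal L_{p,\nu}(\varphi_K)\le{}&\mathcal L_{p,\nu}(\Phi^*)+\frac{2\bar\gamma}{(1-\gamma)^2}\mathbb C^{1/p}(b+\alpha)+\varepsilon_S\\&+\Big(\bar\gamma^{K+1}\,\theta^{(1-\psi)\lfloor Z/(j+1)\rfloor}\Big)^{1/p}\,\frac{2\|U-V_0\|_\infty}{(1-\gamma)^2},\end{aligned}\tag{4}$$
where $\theta=\gamma^{d-d_{\min}}$.

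### 3.2 General Analysis

Our **second correction** replaces $\mathbb C$ by
$$\widetilde{\mathbb C}=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-d_{\min}}\sum_{r=1}^t\min(r,K)\,\hat c_t(r).\tag{5}$$
Since $\widetilde{\mathbb C}\le K\gamma^{1-d_{\min}}\mathbb C$, Assumption 2 already makes this finite.

Our **third correction** replaces the geometric mean $z^{1-\psi}$ in the last term of (4) by the arithmetic mean $\psi+(1-\psi)z$.

**Theorem 1.** *Let $\varepsilon_S,\delta>0$, $\alpha\ge0$, $\psi\in[0,1]$, $p\ge1$ and $d\ge d_{\min}$, and let $K\ge1$ and $j\ge0$ be integers. Suppose that Assumptions 1–3 hold. Put*
$$L=\Big\lfloor\frac K{j+1}\Big\rfloor,\qquad\Theta=\big(\psi+(1-\psi)\theta^{pL}\big)^{1/p},\qquad\Delta_\pm=\big\|\max\{\pm(U-V_0),0\}\big\|_\infty .$$
*Then there are $n$ and $m$ such that, with probability at least $1-\delta$,*
$$\mathcal L_{p,\nu}(\varphi_K)\le\mathcal L_{p,\nu}(\Phi^*)+\frac{\bar\gamma}{(1-\gamma)^2}\widetilde{\mathbb C}^{1/p}(2b+\alpha)+\varepsilon_S+\frac{\bar\gamma^{K+1}}{1-\bar\gamma}\big(\Theta\Delta_++\Delta_-\big).\tag{6}$$

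As in (4), the four terms are the abstraction loss, the approximation error, the sampling error and the convergence error. The last term explains the role of pessimism. The factor $\Theta$ multiplies only the initial underestimate $\Delta_+$, and a pessimistic start has $\Delta_-=0$.

**Corollary 1.** *In the setting of Theorem 1, let $0\le Z\le K$, and suppose that $V_0$ is pessimistic or $Z=0$. Then, with probability at least $1-\delta$,*
$$\begin{aligned}\mathcal L_{p,\nu}(\varphi_K)\le{}&\mathcal L_{p,\nu}(\Phi^*)+\frac{2\bar\gamma}{(1-\gamma)^2}\widetilde{\mathbb C}^{1/p}(b+\alpha)+\varepsilon_S\\&+\Big(\bar\gamma^{K+1}\big[\psi+(1-\psi)\theta^{\lfloor Z/(j+1)\rfloor}\big]\Big)^{1/p}\,\frac{2\|U-V_0\|_\infty}{(1-\gamma)^2}.\end{aligned}\tag{7}$$

*Proof.* The square bracket is at least $\Theta^p$. Either $\Delta_-=0$ or the bracket equals $1$. Now use $\Delta_\pm\le\|U-V_0\|_\infty$, $\bar\gamma\le\bar\gamma^{1/p}$ and $1-\bar\gamma\ge(1-\gamma)^2$. □

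When $\psi=0$ or $Z=0$, the convergence term of (7) is exactly the printed one.

When every option takes exactly $D$ timesteps, only $r=t/D$ contributes to (5), so $\widetilde{\mathbb C}\le\mathbb C/(D\gamma^{D-1})$. The printed approximation term then follows if $D\gamma^{D-1}\ge1$. In particular, $D=1$ recovers the bound for FVI with primitive actions.

## 4. Counterexamples

Every example has finitely many states, $R_{\rm MAX}=1$, $V_{\rm MAX}=1/(1-\gamma)$ and $V^*=U=0$. We take $\alpha=j=0$, and $p=1$ unless stated otherwise. Assumption 1 is automatic, and Assumption 2 holds because the $\hat c_t(r)$ are bounded. The losses we compute are the same for every $n$, every $m$ and every sample. Except in Section 4.2(b), both definitions of duration give the same $d_{\min}$ and $\omega_{\alpha,d}$.

From Section 4.2 on we take $d=d_{\min}$ and $\psi=0$, so $\omega_{0,d}=X$ and Assumption 3 holds. There it is enough for the loss to exceed the approximation term, since $K$ can be large and $\varepsilon_S$ small.

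### 4.1 The Convergence Term

Let $\gamma=1/2$ and $X=\{s,u,v,w,w'\}$, with two actions. Both actions fix $u$ and $v$ and exchange $w$ and $w'$. At $s$, the first action leads to $u$. The second leads to $v$ with reward $-c$, where $c=2^{-K-2}$. All other rewards are zero. The options are the primitive actions and the two-step round trips from $w$ and from $w'$.

Let $\nu$ be uniform on $\{s,w\}$ and $\mu$ uniform on $\{u,v,w,w'\}$. Then $\hat c_t(r)\le4$ and $\omega_{0,2}=\{w,w'\}$, and Assumption 3 holds with $d=2$ and $\psi=1/2$.

Set $V_0(u)=-2$ and $V_0=-1$ elsewhere. Take $\mathcal F=\{\mathbb T^kV_0:k\ge0\}$, so $b=0$. On $(u,v,w,w')$,
$$\mathbb T^kV_0=(-2^{1-k},\,-2^{-k},\,-4^{-k},\,-4^{-k}).$$
The simulator is deterministic, and any one of these values determines $k$. Hence OFVI produces $V_k=\mathbb T^kV_0$, and every iterate is pessimistic.

At $s$, the two backups of $V_K$ are $-2^{-K}$ and $-\frac34\,2^{-K}$. So $\varphi_K$ pays $c$, and its loss is $c/2=2^{-K-3}$. With $Z=K$, the right side of (4) is $\varepsilon_S+2^{3-3K/2}$. For $K=14$ and $\varepsilon_S=2^{-19}$, the printed theorem therefore asserts
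$$2^{-17}\le2^{-19}+2^{-18},$$
which is false.

### 4.2 Long Options

Keep only $s,u,v$ from the last example. Let $\nu$ be the point mass at $s$ and let $\mu$ be uniform on $\{u,v\}$. Take $\mathcal F=\{V_0\}$ with the pessimistic function $V_0=-\mathbf 1_{\{u\}}$. Each option repeats one action, and all options have the same duration law, specified below.

Put $\lambda=\mathbb E\gamma^\tau$ and $c=\lambda/2$. The backups at $s$ are $-\lambda$ and $-\lambda/2$, so the loss is $\lambda/2$. Also $b\le1$ and $\hat c_t(r)\le2$.

**(a) The printed coefficient counts the discount twice.** Let $\tau=D$ always. To realize this, add a time counter modulo $D$ to the state, and stop each option when the counter returns to its starting value. Place $\nu$ and $\mu$ at counter zero.

Since $\hat c_t(r)=0$ for $t<D$, we have $\mathbb C\le(D+1)2^{1-D}$. The approximation term of (4) is at most $16(D+1)4^{-D}$. For $D=9$ this is smaller than the loss $2^{-D-1}$.

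**(b) Mean durations are insufficient.** Let each option stop with probability $q$ after every step. Then $\lambda=q/(1+q)$, and the loss is at least $q/4$.

Defining duration by its mean would give $d_{\min}=1/q$, $\mathbb C\le2$ and $\widetilde{\mathbb C}\le2^{1+1/q}$. For $p=2$, the approximation terms of both (4) and (7) would be $O(2^{-1/(2q)})$. This is below the loss for small $q$.

### 4.3 Random Durations

The coefficient $\mathbb C$ also fails when $d_{\min}=1$, because many values of $r$ can contribute at the same time $t$.

Take positions $s,u,v$. Both actions exchange $u$ and $v$. At $s$, *leave* moves to $u$, and *stay* remains at $s$ with reward $-1/2$. Other rewards are zero. With probability $1/2$, a move passes through a waiting copy of its destination and takes one extra timestep. Two options, available everywhere, each repeat one action until a non-waiting state is reached. Thus $d_{\min}=1$, and from non-waiting states $\lambda:=\mathbb E\gamma^\tau=(\gamma+\gamma^2)/2$.

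Let $\nu$ be the point mass at $s$, let $\mu$ be uniform on $\{s,u,v\}$, and let $\gamma^2>1/2$. The class $\mathcal F$ consists of two pessimistic functions. They vanish on waiting states, and on $(s,u,v)$ they equal
$$f_0=(-\tfrac12,0,-1),\qquad f_1=(0,-1,0).$$
Their sampled backups are $(0,-\hat\lambda,0)$ and $(-\frac12,0,-\hat\lambda)$, where each sample mean $\hat\lambda$ exceeds $1/2$. At every sampled state, the backup of one function is strictly closer to the other function. So the iterates alternate.

For $V_0=f_0$ and odd $K$, the returned policy stays at $s$ forever and loses $1/(2(1-\lambda))$. Here $b=(1-\lambda)/3$. Moreover, $\hat c_t(r)$ vanishes unless $t/2\le r\le t$, and in that range
$$\hat c_t(r)\le3\binom r{t-r}2^{-r}\le3\sqrt{2/t}.$$
Jensen's inequality gives $\mathbb C\le3\sqrt{2(1-\gamma)}$. As $\gamma\to1$, the approximation term of (4) is $O((1-\gamma)^{-1/2})$, while the loss has order $(1-\gamma)^{-1}$.

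By contrast, $\sum_t\gamma^t\hat c_t(r)\le3\lambda^r$. The approximation term of (6) is therefore at most $2\lambda/(1-\lambda)$, less than four times the true loss.

### 4.4 Augmenting the Primitive Actions

Including all primitive actions does not by itself restore $\mathbb C$. This example refutes Proposition 1 of Mann et al., which they derive from their Theorem 1 with no pessimism hypothesis.

Let $X=\{s\}\cup\mathbb Z_{2M}$. On the cycle, both actions move $x$ to $x+1$. At $s$, *stay* has reward $-1/4$, and *leave* moves to a uniformly random even position. Other rewards are zero. In addition to the primitive actions, each position $z$ has an option that runs until $z$ and is available at positions of the opposite parity.

Let $\nu$ be the point mass at $s$. Let $\mu$ give mass $1/2$ to $s$ and $1/(4M)$ to each position. Under any policy and at any time, each position has probability at most $1/M$. Hence $\mathbb C\le4$, and the same bound holds for the primitive-action coefficient in their Proposition 1.

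Let $\mathcal F=\{f_z:z\in\mathbb Z_{2M}\}$. On the cycle, set $f_z(z)=1$, set $f_z(z-r)=\gamma^{r+1}$ for $r=2,4,\dots,2M-2$, and set $f_z=0$ elsewhere. With $a=\frac\gamma M\sum_{x\in\mathbb Z_{2M}}f_0(x)$, set $f_z(s)=a$ for odd $z$ and $f_z(s)=\gamma a-\frac14$ for even $z$.

For $\gamma$ near $1$, direct evaluation shows that $\mathbb Tf_z=f_{z-1}$ except at position $z-1$, where they differ by $1-\gamma$. Thus $b\le(1-\gamma)/(4M)$.

As $\gamma\to1$, $f_z$ tends to one of two limits, determined by the parity of $z$. These limits differ by at least $1/4$ at every state. Every sampled backup of $f_z$ tends to the other limit, uniformly over samples. So for $\gamma$ near $1$ the parity of the iterates alternates.

For $V_0=f_0$ and odd $K$, the returned policy stays at $s$ and loses $1/(4(1-\gamma))$. The printed approximation term is at most $2/(M(1-\gamma))$, which is smaller when $M>8$.

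## 5. Discussion

The qualitative conclusion of Mann et al. (2015) survives, with one qualification. Sparse long options improve the exponential rate in (6) when they can be reached with certainty. When $\psi>0$, the guaranteed gain is only a constant factor, and Section 4.1 shows that the rate need not improve. We have not examined their analysis of the landmark algorithm LAVI.

Exploiting pessimism and bridge policies is the idea of Mann and Mannor (2014) and Mann et al. (2015). Measuring duration through the effective discount also appears in the work of Khetarpal, Ahmed, Comanici, and Precup (2021).

We know of no later proof of the OFVI theorem. The closest arguments concern primitive actions. They descend from the two-sided recursion of Munos (2007) and Munos and Szepesvári (2008), which remains in use (Haußmann, Çelikok, & Kandemir, 2026). Scherrer, Gabillon, Ghavamzadeh, and Geist (2012) streamline this approach by grouping products of kernels by length, as we do in Lemma 4. Chen and Jiang (2019) give a short analysis for finite classes and a uniform concentrability constant. They combine a recursion on absolute errors with the performance difference identity (Kakade & Langford, 2002), and we use both devices. None of these analyses treats the speed-up from options.

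Lemma 1 follows the sampling argument of Munos and Szepesvári (2008). The choice between staying and leaving in Sections 4.3 and 4.4 is modeled on the tightness examples of Bertsekas and Tsitsiklis (1996) and Scherrer and Lesner (2012).

Comparing a perturbed iteration with an exact one is a familiar stability argument. Here it is the source of the simplification. It leaves one recursion for the fitting errors, with no case split at $Z$ and no normalized weights. The long options enter only through a statement about exact value iteration.

## Appendix A. Proof of Theorem 1 and Supporting Lemmas

The proof has four steps.

1. Lemma 1 makes the fitting errors small.
2. Lemma 2 compares OFVI with exact value iteration.
3. Lemma 3 bounds the error of exact value iteration.
4. Lemma 4 converts pointwise errors to norms.

Write $\varphi=\varphi_K$, $\varepsilon_k=\mathbb TV_{k-1}-V_k$ and $W_k=\mathbb T^kV_0$. Define
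$$(Hf)(x)=\max_{o\in\mathcal O_x}(\widetilde P^of)(x).$$
The operator $H$ is monotone and subadditive, and $Hc\le\bar\gamma c$ for constants $c\ge0$. Rewards cancel in a difference of backups, so for all $V$, $W$ and $\sigma$,
$$\mathbb T^\sigma V-\mathbb T^\sigma W\le H(V-W),\qquad\mathbb TV-\mathbb TW\le H(V-W).\tag{8}$$

### A.1 Bounding the Fitting Errors

We use Pollard's inequality (Györfi, Kohler, Krzyżak, & Walk, 2002, Theorem 9.1). For a class $\mathcal G$ of functions with values in $[0,G]$, independent $x_i\sim\mu$ and $\xi>0$, it states that
$$\Pr\Big[\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(x_i)-\int g\,d\mu\Big|>\xi\Big]\le8\,\mathbb E\,\mathcal N_n(\xi/8,\mathcal G)\,e^{-n\xi^2/(128G^2)}.$$

**Lemma 1.** *For all $\eta,\delta>0$ there are $n$ and $m$ such that, with probability at least $1-\delta$, $\|\varepsilon_k\|_{p,\mu}\le b+4\eta$ for $k=1,\dots,K$.*

*Proof.* Condition on the first $k-1$ iterations. Put $h=\mathbb TV_{k-1}$ and $B=R_{\rm MAX}/(1-\gamma)$, and let $\|\cdot\|_n$ be the empirical $L_p$-norm. Each sampled return in (2) has absolute value at most $(1-\gamma^\tau)B+\gamma^\tau B=B$. Hence $|h|\le B$.

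The functions $|f-h|^p$ with $f\in\mathcal F$ take values in $[0,(2B)^p]$. They depend on $f$ pointwise with Lipschitz constant $p(2B)^{p-1}$, so covers of $\mathcal F$ give covers of this class. Apply Pollard's inequality with $\xi=\eta^p$ and take $p$-th roots. By Assumption 1 there is an $n$, independent of $h$, such that with probability at least $1-\delta/(2K)$,
$$\big|\,\|f-h\|_n-\|f-h\|_{p,\mu}\big|\le\eta\quad\text{for all }f\in\mathcal F.$$

By Chebyshev's inequality, all the averages in (2) are within $\eta$ of their means, except with probability at most $n|\mathcal O|B^2/(m\eta^2)$. Choose $m$ to make this at most $\delta/(2K)$.

On both events we have $\|\hat V_k-h\|_n\le\eta$. Therefore, for every $f\in\mathcal F$,
$$\|V_k-h\|_{p,\mu}\le\|V_k-\hat V_k\|_n+2\eta\le\|f-\hat V_k\|_n+2\eta\le\|f-h\|_{p,\mu}+4\eta .$$
Take the infimum over $f$ and a union bound over $k$. □

The remaining lemmas hold for every realization of the iterates.

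### A.2 Comparing with Exact Value Iteration

**Lemma 2.** *Let $E=\sum_{l=1}^KH^l|\varepsilon_{K+1-l}|$. Then*
$$U-\mathbb T^\varphi U\le(U-W_{K+1})+2E+\bar\gamma^{K+1}\Delta_- .$$

*Proof.* By (8), $|V_k-W_k|\le H|V_{k-1}-W_{k-1}|+|\varepsilon_k|$. Since $V_0=W_0$, iterating gives $H|V_K-W_K|\le E$. Using (8) and the greediness of $\varphi$,
$$W_{K+1}\le\mathbb TV_K+E=\mathbb T^\varphi V_K+E\le\mathbb T^\varphi W_K+2E\le\mathbb T^\varphi U+H^{K+1}(V_0-U)+2E .$$
The last step uses $U=\mathbb T^KU$. Finally, $H^{K+1}(V_0-U)\le\bar\gamma^{K+1}\Delta_-$. □

### A.3 Bounding the Error of Exact Value Iteration

**Lemma 3.** *For each $i\ge0$ there is a function $h_i\ge0$ with $\|h_i\|_{p,\nu}\le\Theta$ such that*
$$(\widetilde P^\varphi)^i(U-W_{K+1})\le(\widetilde P^\varphi)^i\sum_{l=1}^KH^l\alpha+\bar\gamma^{i+K+1}\Delta_+h_i .$$

*Proof.* Call a policy $\sigma$ *good* if $\mathbb T^\sigma U\ge U-\alpha$. For a good $\sigma$ and any $V$,
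$$U-\mathbb TV\le U-\mathbb T^\sigma V\le\alpha+\widetilde P^\sigma(U-V).$$
For $\sigma=\Phi^*$ this holds without the $\alpha$. Hence any good $\sigma_1,\dots,\sigma_K$ satisfy
$$U-W_{K+1}\le\sum_{l=1}^KH^l\alpha+\Delta_+\,\widetilde P^{\Phi^*}\widetilde P^{\sigma_1}\cdots\widetilde P^{\sigma_K}1.\tag{9}$$

Every bridge policy is good, because $\mathbb T^{\hat\varphi}U\ge\mathbb T^{\hat\varphi}V^{\hat\varphi}=V^{\hat\varphi}\ge U-\alpha$. Let $\Phi$ choose an option as in Definition 1 on $\omega_{\alpha,d}$, and agree with $\Phi^*$ elsewhere. This policy is also good.

We now choose $\sigma_1,\dots,\sigma_K$. Start from $x_0\sim\nu$, and follow $\varphi$ for $i$ decisions and $\Phi^*$ for one. Then repeat the following two steps $L$ times.

1. Apply Assumption 3 to the current state distribution. Append at most $j$ copies of its bridge policy, so that the state lies in $\omega_{\alpha,d}$ with probability at least $1-\psi$.
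2. Append one copy of $\Phi$, and mark this decision.

This appends at most $L(j+1)\le K$ good policies. Fill the remaining places with $\Phi^*$.

In the resulting Markov chain, let $N$ count the marked decisions taken in $\omega_{\alpha,d}$. Then $0\le N\le L$ and $\mathbb EN\ge(1-\psi)L$. By (3), each discounted kernel is at most $\bar\gamma$ times the undiscounted one, with a further factor $\theta$ at each decision counted by $N$. Therefore
$$(\widetilde P^\varphi)^i\widetilde P^{\Phi^*}\widetilde P^{\sigma_1}\cdots\widetilde P^{\sigma_K}1\le\bar\gamma^{i+K+1}h_i,\qquad h_i(x)=\mathbb E[\theta^N\mid x_0=x].$$
Together with (9), this is the stated inequality.

If $L=0$, then $h_i=\Theta=1$. Otherwise use Jensen's inequality, and bound the convex function $z\mapsto\theta^{pz}$ by its chord on $[0,L]$:
$$\|h_i\|_{p,\nu}^p\le\mathbb E\,\theta^{pN}\le1-(1-\theta^{pL})\frac{\mathbb EN}L\le\psi+(1-\psi)\theta^{pL}.\qquad\square$$

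### A.4 From Pointwise Errors to Norms

**Lemma 4.** *Let $\kappa=\bar\gamma/(1-\gamma)^2$. If $f_1,\dots,f_K\ge0$ are bounded and $\|f_l\|_{p,\mu}\le\epsilon$ for all $l$, then*
$$\Big\|\sum_{i\ge0}\sum_{l=1}^K(\widetilde P^\varphi)^iH^lf_l\Big\|_{p,\nu}\le\kappa\,\widetilde{\mathbb C}^{1/p}\epsilon .$$

*Proof.* Each maximum in $H^lf_l$ is attained by a policy. So the $(i,l)$ term equals $Q_{i,l}f_l$, where $Q_{i,l}$ is a product of $i+l$ discounted policy kernels. Each length $r\ge1$ occurs $\min(r,K)$ times. Thus $\sum_{i,l}Q_{i,l}1\le\sum_rr\bar\gamma^r\le\kappa$, and Hölder's inequality gives, pointwise,
$$\Big(\sum_{i,l}Q_{i,l}f_l\Big)^p\le\kappa^{p-1}\sum_{i,l}Q_{i,l}(f_l^p).$$
By (1) and Assumption 2, the $\nu$-integral of the right side is at most
$$\kappa^{p-1}\sum_{r\ge1}\min(r,K)\sum_{t\ge r}\gamma^t\hat c_t(r)\,\epsilon^p=\kappa^p\,\widetilde{\mathbb C}\,\epsilon^p.\qquad\square$$

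### A.5 Proof of Theorem 1

Choose $\eta>0$ with $8\kappa\widetilde{\mathbb C}^{1/p}\eta\le\varepsilon_S$, and take $n$ and $m$ from Lemma 1.

Iterate the identity $U-V^\varphi=(U-\mathbb T^\varphi U)+\widetilde P^\varphi(U-V^\varphi)$, and then apply Lemmas 2 and 3:
$$\begin{aligned}0\le U-V^\varphi&=\sum_{i\ge0}(\widetilde P^\varphi)^i(U-\mathbb T^\varphi U)\\&\le\sum_{i\ge0}\sum_{l=1}^K(\widetilde P^\varphi)^i\big(2H^l|\varepsilon_{K+1-l}|+H^l\alpha\big)+\sum_{i\ge0}\bar\gamma^{i+K+1}(\Delta_+h_i+\Delta_-).\end{aligned}$$

On the event of Lemma 1, take norms. Use Lemma 4 once with $f_l=|\varepsilon_{K+1-l}|$ and once with $f_l=\alpha$. This gives
$$\|U-V^\varphi\|_{p,\nu}\le\kappa\,\widetilde{\mathbb C}^{1/p}(2b+8\eta+\alpha)+\frac{\bar\gamma^{K+1}}{1-\bar\gamma}(\Theta\Delta_++\Delta_-).$$
Since $\mathcal L_{p,\nu}(\varphi)\le\mathcal L_{p,\nu}(\Phi^*)+\|U-V^\varphi\|_{p,\nu}$, the choice of $\eta$ yields (6). □
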